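# Linearizing the Large-scale Generalized Functional Linear Model with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine when logistic or Poisson regression on a large number of functional predictors can be replaced, for all procedures at once, by a functional linear model. The predictors are Gaussian with an unknown bounded covariance operator, and the linear predictor has variance bounded away from zero and infinity. At most $q$ of the $p$ regression curves are nonzero, each with Sobolev smoothness $\gamma>0$. A conversion of one model into the other must have vanishing total variation error and retain the Fisher information. It may discard $o(n)$ observations and perturb the intercept, the common scale of the curves and the noise level by $o(1)$. We prove that generalized linear data can be converted into linear data if and only if $q\{\log(ep/q)+n^{1/(2\gamma+1)}\}=o(n)$. The opposite conversion is harder: when $\log p\gtrsim n^{1/(2\gamma+1)}$, it exists if and only if $q\log p=o(n^{1/2})$. Both conversions are explicit. Gaussianity cannot be weakened to sub-Gaussianity: for logistic responses and $p\ge n^3$, linearization then fails with two active curves, even at a constant-factor loss of information.

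*Key words and phrases:* comparison of experiments, eigenvalue-decay-free, high dimensions, overdispersion, random rotation.

## 1. Introduction

The functional linear model (FLM) and the generalized functional linear model (GFLM) have largely been studied separately. See Hall and Horowitz (2007) for the former, and Müller and Stadtmüller (2005), Dou et al. (2012) and Shang and Cheng (2015) for the latter. The same division persists when the predictors are numerous. Xue and Yao (2021) tested groups of regression curves in a large-scale FLM, and Xue and Zhang (preprint) treated the large-scale GFLM

$$
f(y_i\mid\delta_i)=\exp\{y_i\delta_i-b(\delta_i)+c(y_i)\},\qquad \delta_i=\alpha+\langle X_i,\beta\rangle,\qquad i=1,\dots,n. \tag{1.1}
$$

Here $\langle X_i,\beta\rangle=\sum_{j\le p}\sum_{k\ge1}\theta_{ijk}\beta_{jk}$, where $\theta_{ijk}$ and $\beta_{jk}$ are the coordinates of the $j$th predictor and the $j$th regression curve in a fixed basis.

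The test of Xue and Zhang needs neither eigenvalue decay nor square-integrable predictors. However, their conditions limit the number of active curves to $o(\log^{1/2}n)$ and require smoothness above $3/2$. Their method also has an unusual feature: it decorrelates the predictors without the weights $b''(\delta_i)$, as if the model were linear. This suggests asking whether a sample from (1.1) can literally be turned into a sample from

$$
Z_i=\alpha+\langle X_i,\beta\rangle+\sigma\xi_i,\qquad \xi_i\sim N(0,1),\qquad \sigma^{-2}=\mathbb E\,b''(\delta_1). \tag{1.2}
$$

If so, methods for the FLM apply to the GFLM without further analysis, at the noise level set by the Fisher information. If the opposite conversion also exists, lower bounds transfer too.

We study this question for logistic and Poisson responses, Gaussian predictors with unknown covariance, and a linear predictor whose variance is bounded away from zero and infinity. Conversions are understood up to vanishing perturbations of three scalars, as in Definition 1 below. There are three findings.

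First, the GFLM can be converted into the FLM exactly when the squared prediction rate $q\{\log(ep/q)+n^{1/(2\gamma+1)}\}/n$ tends to zero. Thus any positive smoothness is allowed, sparsity may far exceed $n^{1/2}$, and no $n^{-1/4}$ rate is needed.

Second, the relation is asymmetric. When $\log p\gtrsim n^{1/(2\gamma+1)}$, the FLM can be converted into the GFLM exactly when $q\log p=o(n^{1/2})$. Between the two thresholds, the GFLM is strictly the more informative model.

Third, for logistic responses and $p\ge n^3$, no linearization works over all sub-Gaussian designs, even with two active curves.

For Gaussian designs, Brillinger (1982) showed that least squares estimates a multiple of the index vector; see also Li and Duan (1989). Plan and Vershynin (2016) extended this to the Lasso. The closest result to ours is that of Thrampoulidis et al. (2015), who proved that the generalized Lasso has the same limiting error under nonlinear measurements as under suitable linear ones. These results concern particular estimators, and their noise level is in general above the Fisher level in (1.2).

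Equivalence of whole experiments goes back to Brown and Low (1996) and Nussbaum (1996). It was established for generalized regression on smooth univariate functions by Grama and Nussbaum (1998), for an FLM with one predictor by Meister (2011), and for additive regression by Jirak et al. (2026). Lou et al. (2025) gave observation-by-observation reductions with polylogarithmic losses in signal-to-noise ratio. We borrow localization by a pilot sample from Nussbaum (1996), and random rotation as a tool for reductions from Brennan and Bresler (2019). To our knowledge, an information-preserving conversion between these two models with $p\gg n$ and unknown covariance is new, as are the two thresholds.

Section 2 defines the comparison and gives a pilot estimator. Section 3 states the main results and their consequences for inference. Appendix A lists the assumptions and Appendix B gives the algorithms. All proofs are in the Supplementary Material that follows the appendices.

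## 2. Model comparison and pilot estimation

We identify $X_i$ with its array of scores. Let $\Sigma$ be its covariance operator and put $\|\beta\|_\Sigma^2=\operatorname{var}\langle X_1,\beta\rangle$. Let $\Theta_n$ be the set of $\vartheta=(\alpha,\beta,\Sigma)$ satisfying (A1)–(A3) of Appendix A. In brief:

- (A1) requires a Gaussian design with bounded $\Sigma$ and a logistic or Poisson response.
- (A2) requires $|\alpha|\le R$ and $R^{-1}\le\|\beta\|_\Sigma\le R$.
- (A3) requires at most $q=q_n$ nonzero curves among $p=p_n$, each of smoothness $\gamma$.

Write
$$
a=a(\vartheta)=\mathbb E\,b''(\delta_1),\qquad D_n=q\{\log(ep/q)+n^{1/(2\gamma+1)}\}.
$$

Let $P^n_{\alpha,\beta,\Sigma}$ be the law of $n$ pairs from (1.1). Let $Q^n_{\alpha,\beta,\sigma,\Sigma}$ be the law of $n$ pairs from the linear model with noise level $\sigma$. For $\eta\ge0$, define two sets of laws:

- $\mathcal G_n(\vartheta,\eta)$ consists of all mixtures of $P^n_{\alpha',\kappa\beta,\Sigma}$ over $|\alpha'-\alpha|\le\eta$ and $|\kappa-1|\le\eta$.
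- $\mathcal L_n(\vartheta,\eta)$ consists of all mixtures of $Q^n_{\alpha',\kappa\beta,\sigma,\Sigma}$ over the same $(\alpha',\kappa)$ and over $|a(\vartheta)\sigma^2-1|\le\eta$.

**Definition 1.** We write $\mathcal G\succeq\mathcal L$ if, for every $\eta_n\to0$, there are $\eta_n'\to0$, sample sizes $n'$ with $n'/n\to1$, and Markov kernels $K_n$ not depending on $\vartheta$, such that
$$
\sup_{\vartheta\in\Theta_n}\ \sup_{P\in\mathcal G_n(\vartheta,\eta_n)}\ \inf_{Q\in\mathcal L_{n'}(\vartheta,\eta_n')}\mathrm{TV}(K_nP,Q)\to0 .
$$
The relation $\mathcal L\succeq\mathcal G$ is defined by exchanging the two models.

This is weaker than a vanishing Le Cam deficiency, since $o(n)$ observations may be lost and three scalars may move slightly. However, the design law and the direction of $\beta$ are preserved exactly. In particular, zero curves remain zero.

Both conversions use a pilot $(\hat\alpha,\hat\beta)$, where $\hat\beta$ has finitely many nonzero coordinates. Only its prediction error matters:
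$$
\varepsilon^2=(\hat\alpha-\alpha)^2+\|\hat\beta-\beta\|_\Sigma^2 .
$$
For definiteness, put $k_n=\lceil n^{1/(2\gamma+1)}\rceil$. Minimize $n^{-1}\sum_i\{b(\delta_i)-Y_i\delta_i\}$, to within $1/n$, over all parameters with at most $q$ nonzero curves, each supported on its first $k_n$ coordinates.

**Proposition 1.** *Under (A1)–(A3), suppose that $D_n=o(n)$ and $n\varepsilon_n^2/D_n\to\infty$. Then $\mathbb P(\varepsilon>\varepsilon_n)\to0$ uniformly over $\Theta_n$. The same holds for least squares in the linear model with bounded $\sigma$.*

This estimator searches over supports. Any other pilot with the required accuracy can replace it.

## 3. Converting the data and inferring a general hypothesis

Put $\hat\delta_i=\hat\alpha+\langle X_i,\hat\beta\rangle$. Algorithm 1 of Appendix B starts from the working response
$$
Z_i=\hat\delta_i+\frac{Y_i-b'(\hat\delta_i)}{\hat a},\qquad \hat a=\frac1n\sum_{i=1}^n b''(\hat\delta_i), \tag{3.1}
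$$
in which the usual weights are replaced by their average. It then centers the sample, rotates it at random in $\mathbb R^{n-1}$, and perturbs the response slightly. Once the rotation is forgotten, the nonlinearity affects the data only through a $3\times3$ Gram matrix, whatever the number of predictors. The perturbation removes this last effect.

**Theorem 1.** *Under (A1) and (A2), fix a pilot with $\varepsilon\le1$ and a number $\tau\in(0,1)$. There are $\kappa$ and $\sigma$ with $|\kappa-1|+|a\sigma^2-1|\le C\varepsilon$ such that the output of Algorithm 1 is within total variation distance*
$$
C\left(\frac{\varepsilon}{\tau^{1/2}}+\frac1{\tau n^{1/2}}\right)
$$
*of the mixture of $Q^{n-1}_{\hat\alpha,\,U\kappa\beta,\,U(\sigma^2+V)^{1/2},\,\Sigma}$ over independent $U\sim\mathrm{Unif}[1,1+\tau]$ and $V\sim\mathrm{Unif}[\tau,2\tau]$. The constant $C$ depends only on $R$.*

Algorithm 2 goes the other way. It draws artificial responses from the pilot model. It then reflects the design so that the information carried by the linear residuals moves to the artificial residuals. Put $\bar a=\mathbb E\,b''(\hat\delta_1)$.

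**Theorem 2.** *Under (A1) and (A2), let the input have law $Q^n_{\alpha,\beta,\sigma,\Sigma}$ with $R^{-1}\le\sigma\le R$. Fix a pilot with $\varepsilon\le1/(4R)$. Let $n/2\le m\le n-2$ and $\tau\in(0,1)$ satisfy $n\ge(1+\tau)m\bar a(\sigma^2+\varepsilon^2)$. There is $\kappa$ with $|\kappa-1|\le C\varepsilon$ such that the output of Algorithm 2 is within total variation distance*
$$
C\left(\varepsilon+n^{1/2}\varepsilon^2+\frac1{n\tau^2}\right)
$$
*of $P^m_{\hat\alpha,\kappa\beta,\Sigma}$. The constant $C$ depends only on $R$.*

Neither bound involves the dimension, sparsity, smoothness or eigenvalues. The first can be made to vanish as soon as $\varepsilon\to0$, whereas the second needs $\varepsilon=o(n^{-1/4})$. The next two theorems show that this difference belongs to the models and not to the algorithms.

**Theorem 3.** *Under (A1)–(A3), $\mathcal G\succeq\mathcal L$ if and only if $D_n=o(n)$.*

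**Theorem 4.** *Under (A1)–(A3), the following hold.*

1) *If $D_n=o(n^{1/2})$, then $\mathcal L\succeq\mathcal G$.*

2) *If $p\ge n^2$ and $\mathcal L\succeq\mathcal G$, then*
$$
D_n^*:=q\{\log p+n^{1/(4\gamma+1)}(\log p)^{2\gamma/(4\gamma+1)}\}=o(n^{1/2}).
$$

*In particular, when $\log p\gtrsim n^{1/(2\gamma+1)}$, we have $\mathcal L\succeq\mathcal G$ if and only if $q\log p=o(n^{1/2})$.*

For smaller $\log p$, the two conditions in Theorem 4 do not match, and we leave that threshold open.

The two obstructions are different. In Theorem 3, an unlearnable signal of small variance $\epsilon^2$ costs about $\epsilon^2\,\mathbb E(b''^2)$ units of information in the GFLM, but at most $\epsilon^2(\mathbb Eb'')^2$ in the FLM. In Theorem 4, a hidden signal of variance of order $n^{-1/2}$ is absorbed by the unknown noise level of the FLM, while the GFLM reveals it as lack of fit. The proof of Theorem 3 also shows that the noise variance $1/a$ cannot be reduced by a constant factor.

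Since total variation controls all bounded losses, Theorem 3 immediately gives a transfer principle.

**Corollary 1.** *Assume (A1)–(A3) and $D_n=o(n)$, and let $K_n,n',\eta_n'$ be given by Theorem 3. Consider any loss with values in $[0,1]$ that depends on the parameter only through $\Sigma$ and the direction of $\beta$. Apply any decision rule for the FLM to the output of $K_n$. Up to $o(1)$, its risk under $P^n_\vartheta$ lies between its smallest and largest risks over $\mathcal L_{n'}(\vartheta,\eta_n')$. The $o(1)$ term is uniform in $\vartheta$, the loss and the rule.*

This covers the general hypothesis of Xue and Zhang,
$$
H_0:\ \beta_j=0\ \text{ for all } j\in\mathcal H_n,\qquad \mathcal H_n\subseteq\{1,\dots,p\}\text{ arbitrary}.
$$
A test for the FLM keeps any level and power guarantees that hold uniformly under the small perturbations of Definition 1. The same is true of false discovery rates, selection probabilities, and coverage of confidence regions for the direction of $\beta$. When $D_n=o(n^{1/2})$, Theorem 4 also carries impossibility results from the FLM to the GFLM.

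Finally, we consider non-Gaussian designs. Let $\mathfrak D$ be the class of design laws whose scores are centered, uncorrelated and bounded by $2$, have variances in $[1,4]$, and satisfy $\mathbb E\exp\langle X,v\rangle\le\exp(2\|v\|^2)$ for all $v$.

**Theorem 5.** *Consider the logistic model with $\alpha=0$, $p\ge n^3$, two nonzero coefficients and $1\le\|\beta\|_\Sigma\le2$. Fix any $c,\sigma_0>0$ and any $\eta_n\to0$. No kernels convert $n$ observations into $\lceil cn\rceil$ observations whose law is, uniformly over such $\beta$ and over designs in $\mathfrak D$, within $o(1)$ of a mixture of Gaussian-error linear models with the same design law, slope $\kappa\beta$, and $(\alpha',\kappa,\sigma)$ within $\eta_n$ of $(0,1,\sigma_0)$.*

## Appendix

### A. Assumptions on the model

Fix $R\ge2$ and $\gamma>0$, and let $3\le q\le p$.

**(A1).** The arrays $X_i=(\theta_{ijk})_{j\le p,k\ge1}$ are i.i.d. centered Gaussian, with $\|\Sigma\|_{\mathrm{op}}\le R$ on $\ell^2$. Either $b(x)=\log(1+e^x)$ or $b(x)=e^x$.

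**(A2).** $|\alpha|\le R$ and $R^{-1}\le\|\beta\|_\Sigma\le R$.

**(A3).** At most $q$ curves are nonzero, and $\sum_k k^{2\gamma}\beta_{jk}^2\le R^2$ for every $j$.

The series $\langle X_i,\beta\rangle$ converges in mean square. Condition (A1) allows white-noise predictors, singular covariances and dense precision operators. Xue and Zhang allow sub-Gaussian scores and slowly growing signals, so neither set of assumptions contains the other.

### B. Algorithms

**Algorithm 1 (GFLM to FLM).** Let $H$ be a fixed $(n-1)\times n$ matrix with orthonormal rows orthogonal to $\mathbf 1$. Let $X$ have rows $X_i$.

1. Compute $Z$ from (3.1).
2. Independently draw a Haar orthogonal matrix $O$ of order $n-1$, $\xi\sim N(0,I_{n-1})$, $U\sim\mathrm{Unif}[1,1+\tau]$ and $V\sim\mathrm{Unif}[\tau,2\tau]$.
3. Return only the design $OHX$ and the response $\hat\alpha\mathbf 1+UO(HZ+V^{1/2}\xi)$.

**Algorithm 2 (FLM to GFLM).**

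1. Put $u_i=\langle X_i,\hat\beta\rangle$. Let $\hat g$ be the residual from regressing $Z$ on $(\mathbf 1,u)$, and put $d=n\hat g/\|\hat g\|^2$.
2. For $i\le m$, draw $Y_i\sim f(\cdot\mid\hat\alpha+u_i)$ and put $e_i=Y_i-b'(\hat\alpha+u_i)$. Let $\hat e$ be the component of $e$ orthogonal to $(u_1,\dots,u_m)$.
3. Extend $\hat e$ to $d'=(\hat e,w)\in\mathbb R^n$, with $w\perp(u_{m+1},\dots,u_n)$ and $\|d'\|=\|d\|$. If $\|\hat e\|>\|d\|$, return an arbitrary sample instead.
4. Let $O$ be the Householder reflection exchanging $d$ and $d'$. Return the first $m$ rows of $OX$, together with $Y_1,\dots,Y_m$.

## Supplementary Material

Constants $c,C$ do not depend on $n$ or on the parameter. In both families, $e^{-|x|}/4\le b''(x)\le e^{|x|}$ and $|b'''|\le b''$. Hence, for jointly Gaussian $\delta,\delta'$ with bounded means and variances, the responses and the variables $b'(\delta),b''(\delta)$ have bounded moments of every order. Moreover, $\mathbb Eb''(\delta)\ge c$ and
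$$
\|b^{(l)}(\delta)-b^{(l)}(\delta')\|_{L^4}\le C\|\delta-\delta'\|_{L^2},\qquad l=1,2.
$$
Put $B(x,z)=b(x+z)-b(x)-zb'(x)\ge0$. We use two elementary facts.

**(F1)** $\mathrm{TV}\{N(\mu,vI_k),N(\mu',v'I_k)\}\le C(\|\mu-\mu'\|v^{-1/2}+k^{1/2}|v'/v-1|)$.

**(F2)** Let $V\sim\mathrm{Unif}[\tau,2\tau]$. If $|T(v)-v|\le h\tau$ and $|T'(v)-1|\le h\le1/2$ on this interval, then $\mathrm{TV}\{T(V),V\}\le Ch$.

For (F2), note that the density of $T(V)$ is at least $1/\{(1+h)\tau\}$ on $[\tau+h\tau,2\tau-h\tau]$.

### S1. Proof of Proposition 1

We use the small-ball method (Mendelson, 2015). Let $\delta^\circ$ be the true linear predictor truncated at $k_n$. Then
$$
\|\delta-\delta^\circ\|_{L^2}^2\le R^3qk_n^{-2\gamma}\le CD_n/n.
$$
Let $\mathcal F$ consist of the affine functions $g$ with $\mathbb Eg^2=1$ that involve only the first $k_n$ scores of at most $2q$ curves. This class lies in a union of $e^{CD_n}$ subspaces, each of dimension at most $CD_n$.

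Put $e=Y-b'(\delta^\circ)$ and let $\mathbb P_n$ denote the sample average. Moving from $\delta^\circ$ to $\delta^\circ+\rho g$ changes the loss by
$$
-\rho\,\mathbb P_n(eg)+\mathbb P_nB(\delta^\circ,\rho g). \tag{S.1}
$$

Write $g=g_\parallel+g_\perp$, where $g_\parallel$ is the $L^2$ projection on $\operatorname{span}(1,\delta,\delta^\circ)$. This span has dimension at most three, so
$$
\sup_g|\mathbb P_n(eg_\parallel)|\le C\|\delta-\delta^\circ\|_{L^2}+O_P(n^{-1/2}).
$$
The variables $g_\perp$ are centered Gaussian and independent of $e$. Given $e_1,\dots,e_n$, the process $\mathbb P_n(eg_\perp)$ is therefore Gaussian and linear in $g$, with variance at most $n^{-2}\sum e_i^2$. Gaussian concentration on each subspace and a union bound give
$$
\sup_g|\mathbb P_n(eg)|=O_P\{(D_n/n)^{1/2}\}.
$$

Choose constants $K,c_0$ so that the event $\{|\delta^\circ|\le K,\ |g|\ge c_0\}$ has probability at least $3/4$ for every $g\in\mathcal F$. These events form a class of VC dimension $O(D_n)=o(n)$. Their empirical frequencies therefore all exceed $1/2$ with probability tending to one. On such an event, $B(\delta^\circ,\rho g)\ge c\rho^2$ for $\rho\le1$.

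We may assume $\varepsilon_n\le1$. With probability tending to one, (S.1) then exceeds $1/n$ for all $g$ at $\rho=\varepsilon_n/2$. By convexity it does so for all larger $\rho$. This proves the claim. For least squares, take $b(x)=x^2/2$. ∎

### S2. A smoothing lemma

Let $\tilde s,\tilde t$ be independent $N(0,I_N)$ vectors with Gram matrix $\Gamma$, and put $m=N-2$. For $z\in\mathbb R^N$, let $\zeta(z)=(\zeta_1(z),\zeta_2(z))$ be its coordinates in the Gram–Schmidt basis of $(\tilde s,\tilde t)$. Let $\rho(z)$ be its distance from their span.

**Lemma 1.** *Let $z$ be a random vector, and let $g\sim N(0,1)$ be independent of $\Gamma$. Let $U,V,\xi$ be as in Algorithm 1, independent of $(\tilde s,\tilde t,z,g)$, and put $y=U(z+V^{1/2}\xi)$. For $\mu,\sigma$ bounded away from zero and infinity, define*
$$
\Delta_1=\Big|\frac{\zeta_1(z)}{\mu\|\tilde s\|}-1\Big|,\qquad \Delta_2=|\zeta_2(z)-\sigma g|,\qquad \Delta_3=\Big|\frac{\rho^2(z)}m-\sigma^2\Big|.
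$$
*With fresh standard normal variables $g_1,g_2$, put*
$$
\mathcal I=\big(\Gamma,\ U(\mu\|\tilde s\|+V^{1/2}g_1),\ U(\sigma g+V^{1/2}g_2),\ U^2m(\sigma^2+V)\big).
$$
*The total variation distance between $(\Gamma,\zeta(y),\rho^2(y))$ and $\mathcal I$ is at most*
$$
C\,\mathbb E\min\Big\{1,\frac{\Delta_1+\Delta_3}\tau+\frac{\Delta_2+|g|\Delta_1}{\tau^{1/2}}\Big\}+\frac C{(N\tau)^{1/2}}.
$$

*Proof.* Condition on $(\tilde s,\tilde t,z,g)$. We may assume $\Delta_1,\Delta_3\le1/2$. Put $\lambda=\zeta_1(z)/(\mu\|\tilde s\|)$ and $z^\circ=z/\lambda$. Then
$$
y=\lambda U\{z^\circ+(V/\lambda^2)^{1/2}\xi\},
$$
and $(\lambda U,V/\lambda^2)$ is within $C\Delta_1/\tau$ of $(U,V)$. At this cost we replace $z$ by $z^\circ$. Writing $\rho=\rho(z^\circ)$, we have
$$
\zeta_1(z^\circ)=\mu\|\tilde s\|,\quad |\zeta_2(z^\circ)-\sigma g|\le C(\Delta_2+|g|\Delta_1),\quad |\rho^2/m-\sigma^2|\le C(\Delta_1+\Delta_3).
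$$

Now $\zeta(y)=U\{\zeta(z^\circ)+V^{1/2}(g_1,g_2)\}$ and $\rho^2(y)=U^2m\{\sigma^2+T(V)\}$, where
$$
T(v)=\frac{\rho^2}m-\sigma^2+\frac{2\rho v^{1/2}g_3}m+\frac{v\chi^2_m}m .
$$
The standard normal $g_3$ and the variable $\chi_m^2$ come from the part of $\xi$ orthogonal to $(\tilde s,\tilde t)$. They are thus independent of $(g_1,g_2)$. Given their values, $T$ satisfies the bounds in (F2) with
$$
h=C\{(\Delta_1+\Delta_3)/\tau+|g_3|(m\tau)^{-1/2}+|\chi_m^2/m-1|\}.
$$

If $h\le1/2$, use (F1) to replace $V^{1/2}(g_1,g_2)$ by $T(V)^{1/2}(g_1,g_2)$, and then (F2) to replace $T(V)$ by $V$ throughout. The cost is $Ch$, a bound that is trivial when $h>1/2$. Finally use (F1) to replace $\zeta_2(z^\circ)$ by $\sigma g$, and take expectations. ∎

### S3. Proof of Theorem 1

*Step 1: reduction to a Gram matrix.* Put $r=\|\beta\|_\Sigma$ and write
$$
\langle X_i,\beta\rangle=rs_i,\qquad u_i:=\langle X_i,\hat\beta\rangle=c_1s_i+\varepsilon_1t_i .
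$$
Here $s_i,t_i$ are independent standard normal and $0\le\varepsilon_1\le\varepsilon$. If $\varepsilon_1=0$, take $t_i$ to be an auxiliary independent variable.

Gaussian regression gives $X_i=s_iA_1+t_iA_2+X_i^\perp$. The arrays $A_1,A_2$ are deterministic, and $X^\perp$ is independent of $(s,t,Y)$. The rows of $OHX^\perp$ are again independent copies of $X_1^\perp$, independent of $(s,t,Y,O,U,V,\xi)$.

Put $N=n-1$, $\tilde s=Hs$, $\tilde t=Ht$ and $z=HZ$. It therefore suffices to treat $(O\tilde s,O\tilde t,Oy)$, with $y$ as in Lemma 1. The target mixture has the same form with $z=\kappa r\tilde s+\sigma\xi'$, where $\xi'$ is standard normal. Because $O$ is Haar, both laws are obtained from the law of $(\Gamma,\zeta(y),\rho^2(y))$ by the same kernel.

We compare both with $\mathcal I$, taking $\mu=\kappa r$. For the target, choose $g=\zeta_2(\xi')$. Then $\Delta_2=0$, and $\Delta_1,\Delta_3$ are $O(n^{-1/2})$ in $L^2$. It remains to treat the actual output.

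*Step 2: a linear decomposition.* Put $e=Y-b'(\hat\delta)$. Gaussian integration by parts gives
$$
\mathbb E(s_ie_i)=ar-\bar ac_1,\qquad \mathbb E(t_ie_i)=-\bar a\varepsilon_1.
$$
Set $\kappa=a/\bar a$. Let $W_i$ be $u_i+e_i/\bar a-\kappa rs_i$ minus its mean, and set $\sigma^2=\mathbb EW_i^2$. Then $W_i$ is orthogonal in $L^2$ to $1,s_i,t_i$. So is $W_i^0=\{Y_i-b'(\delta_i)\}/a$.

Up to centering,
$$
W_i-W_i^0=(u_i-\kappa rs_i)+\frac{b'(\delta_i)-b'(\hat\delta_i)}{\bar a}+\Big(\frac1{\bar a}-\frac1a\Big)\{Y_i-b'(\delta_i)\}.
$$
Hence $\|W_i-W_i^0\|_{L^4}\le C\varepsilon$ and $|\kappa-1|+|a\sigma^2-1|\le C\varepsilon$. Conditioning on $X_i$ also shows that $\sigma^2\ge a/\bar a^2\ge c$. With $w=\bar a/\hat a$,
$$
z=w(\kappa r\tilde s+HW)+(1-w)(c_1\tilde s+\varepsilon_1\tilde t). \tag{S.2}
$$

*Step 3: bounds on $\Delta_1$ and $\Delta_3$.* Let $\mathcal A$ be the event that $|\hat a-\bar a|\le\bar a/2$ and that the Gram matrix of $(\mathbf 1,s,t)$ has its eigenvalues in $[n/2,2n]$. Chebyshev's inequality gives $\mathbb P(\mathcal A^c)\le C/n$. The moment bounds below are restricted to $\mathcal A$, on which $\|w-1\|_{L^2}\le Cn^{-1/2}$.

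Let $\Pi$ be the projection on $\operatorname{span}(\mathbf 1,s,t)$. For $F\in\{W,W^0,W-W^0\}$, orthogonality gives
$$
\mathbb E(\|\Pi F\|^2;\mathcal A)\le2\,\mathbb E\{(1+s_1^2+t_1^2)F_1^2\}\le C\|F_1\|_{L^4}^2. \tag{S.3}
$$
Also, $\|\zeta(HF)\|\le\|\Pi F\|$ and $\rho^2(z)=w^2(\|W\|^2-\|\Pi W\|^2)$. Together with (S.2), these facts give $\|\Delta_1\|_{L^2}+\|\Delta_3\|_{L^1}\le Cn^{-1/2}$.

*Step 4: the bound on $\Delta_2$.* By (S.2), $\zeta_2(z)=w\zeta_2(HW)+(1-w)\varepsilon_1\zeta_2(\tilde t)$. By (S.3), it follows that
$$
\|\zeta_2(z)-\zeta_2(HW^0)\|_{L^1}\le C(\varepsilon+n^{-1/2}).
$$

The vector $t$ is independent of $(s,Y)$. Given $(s,Y,\Gamma)$, the second Gram–Schmidt vector is therefore uniform on the unit sphere of $\tilde s^\perp$. Thus $\zeta_2(HW^0)=\ell\omega$, where $\ell$ is the length of the part of $HW^0$ orthogonal to $\tilde s$. The variable $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$, independent of $(s,Y,\Gamma)$.

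Take an independent $\chi_{N-1}$ variable $\chi$ and set $g=\chi\omega$. This is standard normal and independent of $\Gamma$. Both $\ell$ and $a^{-1/2}\chi$ are within $O(1)$ of $(n/a)^{1/2}$ in $L^2$, and $\mathbb E\omega^2=1/(N-1)$. Since $|\sigma-a^{-1/2}|\le C\varepsilon$, we get $\|\Delta_2\|_{L^1}\le C(\varepsilon+n^{-1/2})$. Lemma 1 and the triangle inequality finish the proof. ∎

### S4. Proof of Theorem 2

This time write $\langle X_i,\beta\rangle=c_2u_i+\varepsilon_1t_i$, where $t_i$ is standard normal and independent of $u_i$. Then $\varepsilon_1\le\varepsilon$ and $|c_2-1|\le\varepsilon/\|\hat\beta\|_\Sigma\le1/3$. Put $\kappa=1/c_2$ and $\varepsilon_2=\kappa\varepsilon_1$.

The reflection $O$ is a function of $(u,Z,Y)$. It fixes $u$, because $d$ and $d'$ are orthogonal to $u$. As in S3, it leaves unchanged the law of the part of $X$ independent of $(u,t)$. It therefore suffices to study $(u_i,Y_i,(Ot)_i)_{i\le m}$.

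Let $g=\varepsilon_1t+\sigma\xi$ and $\sigma_1^2=\sigma^2+\varepsilon_1^2$. Then $\hat g$ is the residual of $g$ on $(\mathbf 1,u)$, and $\|\hat g\|^2\sim\sigma_1^2\chi^2_{n-2}$. Hence $\mathbb E\|d-g/\sigma_1^2\|\le C$. Since $\mathbb E\|e\|^2=m\bar a$, Chebyshev's inequality shows that step 3 of the algorithm fails with probability at most $C/(n\tau^2)$.

Given $(u,Z,Y)$,
$$
t\sim N\{\varepsilon_1g/\sigma_1^2,\ (1-\varepsilon_1^2/\sigma_1^2)I_n\}.
$$
The first $m$ entries of $Od$ form $\hat e$. So the conditional mean of the first $m$ entries of $Ot$ differs from $\varepsilon_2e$ in norm by at most
$$
\varepsilon\|d-g/\sigma_1^2\|+\varepsilon\|e-\hat e\|+|\varepsilon_1-\varepsilon_2|\,\|e\|.
$$
Here $\|e-\hat e\|=|\sum_{i\le m}e_iu_i|/(\sum_{i\le m}u_i^2)^{1/2}$ has bounded mean. The display therefore has mean at most $C(\varepsilon+n^{1/2}\varepsilon^2)$. By (F1), at this cost the triples may be replaced by i.i.d. triples with density
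$$
p_0=\varphi_u(u)\,f(y\mid\hat\alpha+u)\,\varphi(t-\varepsilon_2e),\qquad e=y-b'(\hat\alpha+u),
$$
where $\varphi_u$ is the density of $u_1$ and $\varphi$ is the standard normal density.

Under $P_{\hat\alpha,\kappa\beta,\Sigma}$, the density is $p_1=\varphi_u(u)\varphi(t)f(y\mid\hat\alpha+u+\varepsilon_2t)$. The first-order terms cancel:
$$
\log(p_1/p_0)=\varepsilon_2^2e^2/2-B(\hat\alpha+u,\varepsilon_2t).
$$
Under either density, $e$ and $t$ have bounded moments. Thus $|\varepsilon_2t|>1$ has probability $O(\varepsilon^4)$, and otherwise $B\le C\varepsilon^2t^2\exp|u|$. The inequality
$$
(p_1^{1/2}-p_0^{1/2})^2\le(p_0+p_1)\min\{1,\log^2(p_1/p_0)\}
$$
then bounds the squared Hellinger distance by $C\varepsilon^4$. The $m$-fold products are consequently within $Cn^{1/2}\varepsilon^2$ in total variation. ∎

### S5. Proof of Theorem 3

**Sufficiency.** It suffices to treat each component of a mixture in $\mathcal G_n(\vartheta,\eta_n)$. Such a component satisfies (A1)–(A3) with a larger $R$, and its value of $a$ is $a(\vartheta)+O(\eta_n)$.

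Compute the pilot from $n_0=\lceil(nD_n)^{1/2}\rceil=o(n)$ observations. Since $D_{n_0}\le D_n=o(n_0)$, Proposition 1 gives $\varepsilon_n\to0$ with $\mathbb P(\varepsilon>\varepsilon_n)\to0$. Condition on the pilot and apply Theorem 1 to the other observations, with $\tau=\varepsilon_n+n^{-1/4}$. Averaging over the pilot gives the required mixture.

**Necessity.** Suppose that $D_n\ge c_0n$ along a subsequence. Take $\Sigma=I$ and $\alpha=0$.

*Step 1: a code.* Fix $\lambda\in(0,1)$. There is a set $\mathcal V$ of unit vectors with the following properties:

- $\log|\mathcal V|\ge c_\lambda n$, and distinct members have inner product at most $\lambda$;
- each member uses at most $q-2$ of the curves $3,\dots,p$;
- each member satisfies $\max_j\sum_kk^{2\gamma}v_{jk}^2\le C$.

If $qn^{1/(2\gamma+1)}\ge c_0n/2$, use normalized sign vectors on the first $k_n$ coordinates of curves $3,\dots,q$. Their dimension is $d\ge cn$. Hoeffding's inequality and greedy selection give at least $e^{\lambda^2d/2}$ vectors. The smoothness sum is at most $k_n^{2\gamma+1}/d\le C$.

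Otherwise $q\log(ep/q)\ge c_0n/2$ and $p/q\to\infty$. Use normalized indicators of the first coordinates of $m=q-2$ curves. Two random supports share more than $\lambda m$ curves with probability at most $2^m(q/p)^{\lambda m}$, so greedy selection again suffices.

Let $\iota_j$ be the unit vector for the first coordinate of curve $j$, and put $x_{ij}=\theta_{ij1}$. For small constants $\epsilon,h>0$, set
$$
\beta=\iota_1+hn^{-1/2}\iota_2+\epsilon v,\qquad v\sim\mathrm{Unif}(\mathcal V).
$$
These parameters lie in $\Theta_n$. Let $P_h$ be the resulting mixture law of the data $\mathcal D$. Put $t_i=\langle X_i,v\rangle$ and $a_\epsilon=\mathbb Eb''(x_{11}+\epsilon t_1)$.

*Step 2: information about $h$ in the GFLM.* For fixed $v$, the score at $h=0$ is $n^{-1/2}\sum x_{i2}e_i$, where $e_i=Y_i-b'(\delta_i)$. The second derivative of the density in $h$ has bounded $L^1$ norm, because that norm is at most twice the Fisher information.

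Under $P_0$, the column $(x_{i2})$ is independent of $v$ and of the rest of the data. Given the rest, the mixture score $n^{-1/2}\sum x_{i2}\mathbb E(e_i\mid\mathcal D)$ is thus centered normal. Taylor's formula and Jensen's inequality give
$$
\mathrm{TV}(P_0,P_h)\le h\Big(\frac{I_G}{2\pi}\Big)^{1/2}+Ch^2,\qquad I_G=a_\epsilon-\mathbb E\operatorname{var}\{b'(\delta_1)\mid\mathcal D\}. \tag{S.4}
$$

*Step 3: the hidden signal cannot be learned.* Work under $P_0$. Let $\bar v$ be the posterior mean of $v$ given observations $2,\dots,n$, and let $v'$ be a draw from that posterior. The mutual information between $v$ and these observations is at most $Cn\epsilon^2$. Fano's inequality gives
$$
\mathbb E\|\bar v\|^2=\mathbb E\langle v,v'\rangle\le\lambda+\mathbb P(v=v')\le\lambda+C\epsilon^2/c_\lambda+o(1).
$$

Put $\bar t=\mathbb E(t_1\mid\mathcal D)$. Given $(X,v)$, couple $Y_1$ with $Y_1^0\sim f(\cdot\mid x_{11})$ so that $\mathbb P(Y_1\ne Y_1^0)\le C\epsilon$. With $Y_1^0$ in place of $Y_1$, the posterior mean of $t_1$ is $\langle X_1,\bar v\rangle$. Making this replacement inside the sign in $\mathbb E|\bar t|=\mathbb E\{t_1\operatorname{sign}(\bar t)\}$ yields
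$$
\mathbb E|\bar t|\le(\mathbb E\|\bar v\|^2)^{1/2}+C\epsilon^{1/2}. \tag{S.5}
$$

Write $\psi=b''(x_{11})$ and $\nu=\operatorname{var}(\psi)>0$. In $L^2$,
$$
b'(\delta_1)=b'(x_{11})+\epsilon\psi t_1+O(\epsilon^2).
$$
Also $\mathbb E\{\psi^2(t_1-\bar t)^2\}=a_0^2+\nu-\mathbb E(\psi^2\bar t^2)$, and Cauchy–Schwarz gives $\mathbb E(\psi^2\bar t^2)\le C(\mathbb E|\bar t|)^{1/2}$. Choose first $\lambda$ and then $\epsilon$ small. By (S.5), for large $n$,
$$
I_G\le a_\epsilon-\epsilon^2(a_0^2+\nu/2)\le I_L-\epsilon^2\nu/4,\qquad I_L:=(a_\epsilon^{-1}+\epsilon^2)^{-1}. \tag{S.6}
$$
The second inequality uses $I_L\ge a_\epsilon-\epsilon^2a_\epsilon^2$ and the continuity of $a_\epsilon$ at zero.

*Step 4: information about $h$ in the FLM.* Suppose that $\mathcal G\succeq\mathcal L$. Regress the output response on $1$ and $x_{i1}$, obtaining residuals $\hat z_i$. Uniformly over the permitted linear laws, $n'^{-1/2}\sum x_{i2}\hat z_i$ converges in law to $N(h,I_L^{-1})$. Thresholding at $h/2$ gives
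$$
\liminf\mathrm{TV}(P_0,P_h)\ge2\Phi(hI_L^{1/2}/2)-1\ge h\Big(\frac{I_L}{2\pi}\Big)^{1/2}-Ch^3 .
$$
For small $h$, this contradicts (S.4) and (S.6). ∎

With $\epsilon=0$, Steps 2 and 4 show that the output noise variance cannot be a fixed fraction of $1/a$.

### S6. Proof of Theorem 4

**Part 1.** Compute the least squares pilot from $n_0=\lceil n(D_n/n^{1/2})^{1/2}\rceil=o(n)$ observations. Since $D_n/n_0=o(n^{-1/2})$, Proposition 1 gives $\varepsilon_n=o(n^{-1/4})$ with $\mathbb P(\varepsilon>\varepsilon_n)\to0$.

When $\varepsilon\le\varepsilon_n$, each component of $\mathcal L_n(\vartheta,\eta_n)$ satisfies $\bar a(\sigma^2+\varepsilon^2)\le1+C(\eta_n+\varepsilon_n)$. Apply Theorem 2, with a larger $R$, to the other observations, taking
$$
\tau=(\eta_n+\varepsilon_n)^{1/2}+n^{-1/4},\qquad m=\lfloor(n-n_0)/(1+\tau)^2\rfloor .
$$
Averaging over the pilot proves the claim.

**Part 2.** Suppose that $D_n^*\ge c_0n^{1/2}$ along a subsequence. Take $\Sigma=I$, $\alpha=0$ and $\epsilon^2=wn^{-1/2}$, where $w>0$ is a small constant. We compare $\beta=\iota_1$ with $\beta=\iota_1+\epsilon v$. The unit vector $v$ is supported on $m$ curves chosen uniformly from $2,\dots,p$. Put $A=n\epsilon^2/m$.

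(a) If $q\log p\ge c_0n^{1/2}/2$, take $m=\min(q-1,\lfloor n^{1/2}\rfloor)$. Give each chosen curve the first coordinate $m^{-1/2}$. Then $A\le Cw\log p$.

(b) Otherwise take $m=q-1$ and $k=\lceil(n^2/\log p)^{1/(4\gamma+1)}\rceil$. In this case $k>\log p$, $m\le n^{1/2}$ for large $n$, and $(k\log p)^{1/2}\asymp nk^{-2\gamma}\gtrsim n^{1/2}/m$. Give the first $k$ coordinates of each chosen curve independent values $\pm(mk)^{-1/2}$. Then $A\le Cw(k\log p)^{1/2}$. The smoothness sum of each curve of $\epsilon v$ is at most $Ak^{2\gamma}/n\le Cw$.

In both cases the parameters lie in $\Theta_n$ when $w$ is small.

*Step 1: the linear samples are indistinguishable.* We use the second-moment method for unknown variance, as in Ingster et al. (2010). Give the first model noise variance $1/a_0$ and the second $1/a_0-\epsilon^2$. Both are permitted when $\eta_n=n^{-1/5}$.

Let $v'$ be an independent copy of $v$, and put $\varrho=\langle v,v'\rangle$. Gaussian integration shows that the chi-square divergence of the mixture from the first model satisfies
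$$
1+\chi^2=\mathbb E(1-a_0\epsilon^2\varrho)^{-n}.
$$
Since $n\epsilon^4$ is bounded, the integrand is at most $C\exp(a_0n\epsilon^2\varrho)$.

Let $J$ be the number of curves shared by $v$ and $v'$. The integrand equals one when $J=0$. Given $J$, the exponential has mean at most $e^{a_0AJ}$ in case (a) and $e^{a_0^2A^2J/(2k)}$ in case (b). For small $w$, both are at most $p^{J/4}$. As $\mathbb P(J\ge j)\le\{m^2/(p-1)\}^j$ and $m^2\le p^{1/2}$,
$$
\chi^2\le C\sum_{j\ge1}\{p^{3/4}/(p-1)\}^j\to0.
$$

*Step 2: the generalized linear samples are distinguishable.* Retain only the pairs $(x_{i1},Y_i)$ of the output, and write $\delta=\alpha'+\kappa x$. If $\mathcal L\succeq\mathcal G$, the two output laws are within $o(1)$ of mixtures of i.i.d. samples with conditional densities
$$
f(y\mid\delta)\qquad\text{and}\qquad\int f(y\mid\delta+\kappa\epsilon t)\varphi(t)\,dt,
$$
respectively, where $(\alpha',\kappa)\to(0,1)$. We separate them by the score test for heterogeneity (Chesher, 1984).

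Fix any such sequence $(\alpha',\kappa)$. Put $e=Y-b'(\delta)$ and $S=e^2-b''(\delta)$. Under both laws, the event $|e|+\exp|\delta|\le n^{0.01}$ fails with probability $o(n^{-10})$. On this event, Taylor's formula shows that the ratio of the two densities is
$$
\int\exp\{\kappa\epsilon te-B(\delta,\kappa\epsilon t)\}\varphi(t)\,dt=1+\kappa^2\epsilon^2S/2+r,\qquad |r|\le C\epsilon^3n^{0.03}.
$$
Set $r=0$ off the event. Then $n\mathbb Er^2\to0$. Also $n\mathbb Er\to0$, because both densities integrate to one and $\mathbb ES=0$. The log likelihood ratio is therefore
$$
\frac w2\,n'^{-1/2}\sum_iS_i-\frac{w^2}8\,\mathbb ES^2+o_P(1).
$$

Let $T$ be $n'^{-1/2}\sum S_i$, evaluated at the maximum likelihood estimate of $(\alpha',\kappa)$. The usual expansion gives $T=n'^{-1/2}\sum S_i^\perp+o_P(1)$, where $S^\perp$ is the residual of $S$ after projection on the scores $e$ and $xe$.

The limit $\nu_*$ of $\mathbb E(S^\perp)^2$ is positive. Indeed, $S$ is quadratic in $Y$ for the Poisson model. For the logistic model, $S=\{1-2b'(\delta)\}e$, and $b'$ is not affine.

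By Le Cam's third lemma, $T$ tends to $N(0,\nu_*)$ under the first law and to $N(w\nu_*/2,\nu_*)$ under the second. The sequence $(\alpha',\kappa)$ was arbitrary, so the same limits hold for the mixtures. The two outputs thus remain separated in total variation, contradicting Step 1. ∎

### S7. Proof of Theorem 5

We use one predictor to certify the others, so that a kernel cannot manufacture new design points. Hiding information in a continuous coordinate is an idea used by Shah and Peters (2020).

Let all scores be independent random signs, except that
$$
x_2=\pm\{1+\Psi(x_3,\dots,x_p)\}
$$
with an independent sign. For every function $\Psi$ with values in $[0,1]$, this design lies in $\mathfrak D$. Draw the values of $\Psi$ independently and uniformly. Independently, let
$$
\beta=\iota_1+n^{-1/2}\iota_J,\qquad J\sim\mathrm{Unif}\{3,\dots,p\}.
$$
Suppose that the kernels exist, and mark their output with stars.

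*Step 1: the kernel must reuse rows.* Under the target law, every row satisfies $|x_2|=1+\Psi(x_3,\dots,x_p)$. Given the input and the output, $\Psi$ is still uniform at every argument absent from the input. An output row with a new argument therefore satisfies this equation with probability zero. Hence, with probability tending to one, the vectors $(x^*_{i3},\dots,x^*_{ip})$ are distinct and all occur in the input.

*Step 2: a statistic under the target law.* Put $K=3\sigma_0^2$ and $g(z)=\operatorname{sign}(z)1\{|z|>K\}$. For $G\sim N(0,\sigma_0^2)$, let $\pi_0=\mathbb P(|G|>K)$. Define
$$
T=n^{-1/2}\sum_ig(Z_i^*-x_{i1}^*)\,x^*_{iJ}.
$$
The derivative of $y\mapsto\mathbb Eg(y+G)$ at zero is $\mathbb E\{Gg(G)\}/\sigma_0^2$. The central limit theorem therefore gives
$$
T\Rightarrow N(\mu,c\pi_0),\qquad \mu=c\,\mathbb E\{Gg(G)\}/\sigma_0^2\ge3c\pi_0. \tag{S.7}
$$

Let $\mathcal A$ be the event that the conclusion of Step 1 holds and that at most $2c\pi_0n$ summands of $T$ are nonzero. Its probability tends to one. On $\mathcal A$, we have $T=n^{-1/2}\langle r,x_{\cdot J}\rangle$, where $x_{\cdot j}$ denotes the $j$th input column. The vector $r\in\{0,\pm1\}^n$ has at most $2c\pi_0n$ nonzero entries. Both $r$ and $\mathcal A$ are determined by the input and the output.

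*Step 3: the posterior of $J$.* Given the input, the posterior weight of $j$ is proportional to $\Lambda_j=\prod_i(1+\phi_ix_{ij})$, where
$$
\phi_i=\frac{f(Y_i\mid x_{i1}+n^{-1/2})-f(Y_i\mid x_{i1}-n^{-1/2})}{f(Y_i\mid x_{i1}+n^{-1/2})+f(Y_i\mid x_{i1}-n^{-1/2})}.
$$
The logistic log likelihood is $1$-Lipschitz, so $|\phi_i|\le n^{-1/2}$.

Consider the reference law under which columns $3,\dots,p$ are independent of $(x_{\cdot1},Y)$. The true law has density $(p-2)^{-1}\sum_j\Lambda_j$ with respect to it. Under the reference law, given $\phi$, the columns are i.i.d. and
$$
\mathbb E\Lambda_j=1,\quad \mathbb E\Lambda_j^2\le3,\quad \mathbb E(\Lambda_jx_{\cdot j})=\phi,\quad \mathbb E(\Lambda_jx_{\cdot j}x_{\cdot j}^\top)=I+\phi\phi^\top-\operatorname{diag}(\phi_i^2).
$$
The averages over $j$ of $\Lambda_j$, $\Lambda_jx_{\cdot j}$ and $\Lambda_jx_{\cdot j}x_{\cdot j}^\top$ have mean squared errors $O(1/p)$, $O(n/p)$ and $O(n^2/p)$, the last in Frobenius norm. All three tend to zero. In particular, the true and reference laws merge in total variation.

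There is consequently an event $\mathcal B$, determined by the input and with probability tending to one, on which two bounds hold. The posterior mean of $x_{\cdot J}$ is within $o(1)$ of $\phi$, and its posterior second-moment matrix has operator norm at most $3$.

*Step 4: contradiction.* Given the input, the output is independent of $J$. Hence
$$
\mathbb E(T;\mathcal A\cap\mathcal B)\le2c\pi_0+o(1),\qquad \mathbb E(T^2;\mathcal A\cap\mathcal B)\le3 .
$$
The second bound gives uniform integrability. By (S.7), the first expectation then tends to $\mu\ge3c\pi_0$, a contradiction. ∎
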